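# How many variables must a random forest examine? A sharp threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

At each node, Breiman's random forest draws $v$ of the $d$ variables and makes the best Gini cut along one of them. We determine the values of $v$ for which this can give a consistent binary classifier whenever the features have a density. The dimension is fixed, and the trees are grown on the whole sample. If $v\le d-2$, there is a noiseless problem with uniform features on which the forest is inconsistent, however its trees are stopped or pruned. If $v\ge d-1$, an explicit pruning rule makes the forest consistent for every feature density, and no pruning is needed when, in addition, the Bayes risk is zero.

## 1 Introduction

A random forest (Breiman [4]) takes a vote among greedily grown trees. What distinguishes it from other tree ensembles is that each cut is chosen among only $v$ randomly drawn variables. The customary choice in classification is $v=\lfloor\sqrt d\rfloor$.

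Consistency theorems for greedy trees have required extra assumptions. Breiman, Friedman, Olshen, and Stone [5] assume that the cells shrink. Scornet, Biau, and Vert [16] and Klusowski and Tian [14] assume structure such as additivity. Chi, Vossler, Fan, and Lv [7] assume that every cell has a cut with sufficient impurity decrease.

On the negative side, Biau, Devroye, and Lugosi [3] showed that the fully grown forest is inconsistent for a singular distribution. They left open whether a density suffices, and asked whether another stopping rule would help. Following an idea of [8, Chapter 20], they proposed a planar example in which infinitely many stripes distract the trees from a checkerboard. That example concerns trees that know the true distribution or make few cuts, and they note that growing the trees fully repairs it. Later inconsistency results exploit label noise in small leaves [1, 17], and Ferreira [11] gives models in which greedy cuts neglect informative variables. To our knowledge, no earlier example with a density excludes all data-dependent stopping rules.

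The obstacle is that empirical trees also cut on sampling noise, and such cuts tend to uncover hidden structure. We show that, for the Gini criterion and features with a density, they always uncover enough of it if $v\ge d-1$, and that they can be prevented from doing so if $v\le d-2$. In particular, no planar example with a density defeats every pruning rule, while the customary $v$ fails in every dimension $d\ge3$. The failure is caused by the random selection of variables: on the same problem, a single tree that examines all variables is consistent.

Section 2 states the result. Section 3 studies cuts along irrelevant variables, and Section 4 constructs the counterexample. Section 5, which is independent of Sections 3 and 4, proves consistency.

## 2 Greedy forests

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, where $X$ has a density. Write $L$ for the probability of error of a classifier given the data, $\widehat L$ for its empirical error, and $L^*$ for the Bayes risk. Consistency means $\mathbb EL\to L^*$.

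A node $A$ is a box containing $|A|$ data points with mean label $\bar Y_A$. A cut perpendicular to an axis divides it into a left child $B$ and a right child $B'$, both nonempty. Its *gain* is

$$G=\frac{|B||B'|}{|A|}(\bar Y_B-\bar Y_{B'})^2=\frac{|A|\,\Delta^2}{|B||B'|},\qquad \Delta=\sum_{X_i\in B}(Y_i-\bar Y_A).\tag{2.1}$$

This is the decrease in the sum of squares, and it is proportional to the decrease in Gini impurity.

Each node receives an independent, uniformly drawn *candidate set* of $v$ variables, and the cut of largest gain along these is made. Ties go to the smallest variable and then to the smallest left child. The threshold is placed between the two adjacent data values by any fixed rule. The *full tree* is grown until its leaves are pure.

A *pruned tree* is obtained by deleting the descendants of some nodes. The choice may depend on the data and on the randomization, so every stopping rule is included. Leaves classify by majority vote. A *forest* takes a majority vote over any number of such trees, or over the law of the randomization.

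**Theorem 2.1** *Let $1\le v\le d$.*

*(a) If $v\le d-2$, then for every $\varepsilon>0$ there is a distribution with $X$ uniform on $[0,1]^d$, $L^*=0$ and $0<\mathbb P\{Y=1\}<1/2$, such that every forest of full or pruned trees satisfies*
$$\limsup_{n\to\infty}\mathbb EL\ge(1-\varepsilon)\,\mathbb P\{Y=1\}.$$

*(b) Let $v\ge d-1$, and prune each tree so as to minimize $\widehat L(T)+\operatorname{pen}(|T|/n)$, where $|T|$ is the number of leaves and $\operatorname{pen}(u)=6\sqrt{u\log(44d/u)}$. The forest is then consistent whenever $X$ has a density. If moreover $L^*=0$, the forest of full trees is consistent too.*

In case (a), along a sequence of sample sizes, the forest does essentially no better than a constant classifier.

We write "whp" for "with probability tending to one as $n\to\infty$". Two standard facts are used repeatedly.

**(F1)** For $N$ independent points and a class of sets of bounded VC dimension, the largest deviation of a count from its mean has expectation $O(\sqrt N)$. This follows from symmetrization and chaining [9, Chapter 3]. It also holds for a Poisson process with $N$ expected points.

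**(F2)** If an event has probability at least $1/2$ under a law whose likelihood ratio has second moment at most $e^{K^2}$, then its original probability is at least $e^{-K^2}/4$. This is the Cauchy–Schwarz inequality.

**Lemma 2.1** *Whp, for all $k\le n$, every tree classifier with at most $k$ leaves has $|L-\widehat L|\le\operatorname{pen}(k/n)$. The same bound holds for the difference between the true and empirical measures of any union of its leaves.*

PROOF. Allow empty leaves. The partition of $n$ given points is determined by a *code* consisting of the shape of the tree, the variables cut, and the leaf counts (compare [15]). Including the leaf labels, there are at most $(8d)^k\binom{n+k}{k}\le(44dn/k)^k$ possibilities. By the Vapnik–Chervonenkis inequality [8, Theorem 12.5], a deviation larger than $t$ has probability at most $8(44dn/k)^ke^{-nt^2/32}$. Take $t=\operatorname{pen}(k/n)$ and sum over $k$. □

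**Lemma 2.2** *For every pruned tree $T$, the full tree has at most $|T|+2dn\widehat L(T)$ leaves.*

PROOF. The two points adjacent to an optimal cut have different labels, as Fayyad and Irani [10] observed for entropy. Indeed, as the cut moves through a run of zeros, its gain is $\alpha^2/k+\beta^2/(|A|-k)$ minus a constant, where $k=|B|$ and $\alpha,\beta$ count the ones on the two sides. This is strictly convex in $k$. Runs of ones are symmetric.

Charge each cut below a leaf of $T$ to an adjacent point with that leaf's minority label. The point becomes extreme in its cell in a new one of $2d$ directions, so it is charged at most $2d$ times. □

## 3 Cuts along irrelevant variables

In Sections 3 and 4 we assume $v\le d-2$ and put $s=d-2$. Fix $0<q<1/4$ and $J\ge2$. After an affine change of each variable, the feature $(x_1,x_2,u)$ is uniform on $Q\times[0,1]^s$, where $Q=[-2,J+1]^2$. The label is the indicator of $(x_1,x_2)\in\Gamma$, for a set $\Gamma\subset Q$. We call the coordinates of $u$ *idle* and the square $[1,J]^2$ the *core*. The sample is a Poisson process of intensity $n$ per unit volume.

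In this section we assume only that almost every segment $\{x_1\}\times[1,J]$ has between $q/2$ and $2q$ of its length in $\Gamma$. Constants do not otherwise depend on $\Gamma$. Although Gini cuts on noise prefer the ends of a cell [5], we show that they use up a cell of $N$ points in $O(N^{1-c_0})$ steps, for some $c_0>0$.

A node $H\times U$ is *central* if $H$ contains the core. Its *size*, and the size of $U$, is $n\operatorname{vol}(U)$. The central nodes with $u\in U$ form the *path* of $u$.

A *frame* is a box $W\subset[0,1]^s$ each of whose sides consists of two adjacent dyadic intervals of equal length. Give the root the frame $[0,1]^s$. A central child inherits its parent's frame, unless one of its sides is shorter than a quarter of the frame's side. In that case, replace the frame's side by a subinterval of the same form that contains the child's side and is at most four times as long. The frames along a path are then nested, and each change at least halves the volume.

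Fix a frame $W$ and a coordinate, either $x_1$ or an idle one. Rescale the coordinate so that a slab of $Q\times W$ of unit length contains one point on average. For an interval $I$ of this coordinate and a box $D$ in the others, let $M_y(I,D)$ be the number of points with label $y$ in $I\times D$, minus its mean. Put
$$\xi(I)=\sup_{I'\subset I,\,D,\,y}|M_y(I',D)|,\qquad V(I)=(1-\kappa)M_1(I,D)-\kappa M_0(I,D),$$
where $V$ depends on $D$ and on $\kappa\in[0,1]$. By (F1), $\mathbb E\xi(I)\le C\sqrt{|I|}$.

Call $D$ *large* if its non-idle sides contain $[1,J]$ and its idle sides are at least a quarter of those of $W$. Each label then has mean count at least $\beta|I|$ in $I\times D$, for a constant $0<\beta<q/4$.

Given constants $\lambda,\Lambda,\Lambda'$, a point $z$ is *right-guarded at scale $r$* if:

1. $\xi([z-2r,z+r])\le\lambda\sqrt r$ and $\xi([z+r,z+3r])\le\Lambda'\sqrt r$.
2. There is $z_0\in[z-7r/4,z-5r/4]$ such that $\xi(I)\le\lambda\sqrt{|I|}$ whenever $z_0\in I\subset[z-2r,z+r]$ and $|I|\ge1$.
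3. $V([z+r,z+2r])\ge\Lambda\sqrt r$ and $V([z+r,z+3r])\le-\Lambda\sqrt r$, for all large $D$ and all $\kappa\in[\beta,1-\beta]$.

*Left-guarded* is the mirror image. The point $z_0$ is an analogue of Kahane's slow points of Brownian motion [13].

**Lemma 3.1** *There is $\lambda$ such that for every $\Lambda$ there are $\Lambda',r_0,c,C>0$ with*
$$\mathbb P\{z\text{ is right-guarded at no scale in }[r_1,r_2]\}\le C(r_1/r_2)^c,$$
*whenever $r_0\le r_1\le r_2$ and $[z-4r_2,z+4r_2]$ lies in the range of the coordinate.*

PROOF. Take $r=4^i$. Build a binary tree from $[z-2r,z-r]$ by repeatedly keeping the two middle quarters of each interval, down to length one. Call an interval $I$ of this tree bad if $\xi(I)>16C\sqrt{|I|}$. This has probability at most $1/16$.

There are at most $4^k$ minimal cutsets with $k$ intervals, and the intervals of each are disjoint. Thus some branch has no bad interval, with probability at least $1-\sum_{k\ge1}4^{-k}=2/3$. Let $z_0$ be the midpoint of its last interval. Every $I\ni z_0$ with $1\le|I|\le r/4$ lies in an interval of the branch of length at most $16|I|$. This gives condition 2 and the first part of condition 1, provided that $\xi_i=\xi([z-r,z+r])/\sqrt r$ is bounded by a constant.

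Next, multiply the intensity of ones over $[z+r,z+2r]$ by $1+K/\sqrt r$. This raises the mean of every $V$ in condition 3 by at least $K\beta^2\sqrt r$. For large $K$, (F1) and (F2) show that the first inequality of condition 3 has probability bounded below. By Markov's inequality we may also require $\xi=O(\sqrt r)$ on this interval. Do the same with zeros on $[z+2r,z+3r]$, using a larger $K$.

Now expose the intervals $[z-4^i,z+4^i]$ in turn. We have $\mathbb E[\xi_{i+1}\mid\text{past}]\le\xi_i/2+C_1$. If $\xi_i\le4C_1$, scale $4^i$ is guarded with conditional probability at least some $p>0$. Considering the cases $\xi_i\le4C_1$ and $\xi_i>4C_1$ separately, we find small $\eta>0$ and $\varrho<1$ such that
$$\mathbb E\big[(1+\eta\xi_{i+1})\mathbb 1_{\{\text{scale }4^i\text{ is not guarded}\}}\mid\text{past}\big]\le\varrho\,(1+\eta\xi_i).$$
Iterating proves the lemma. □

**Lemma 3.2** *Let $\Lambda$, and then $r_0$, be large enough. Suppose that $z$ is right-guarded at scale $r\ge r_0$ in an idle coordinate of $W$. A central node with frame $W$ and side $[a,a']\supset[z_0,z+3r]$ in that coordinate is not cut there at a threshold in $(z_0,z+r]$.*

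PROOF. Let $D$ be the node's cross-section and $\kappa$ its population mean label. Let $k(t)$ be the number of its points to the left of $t$. Since the coordinate is idle, $\Delta(t)=V([a,t])+\vartheta k(t)$ for some $\vartheta$. Suppose that $t\in(z_0,z+r]$ is optimal, with gain $G$.

First let $a\le z-2r$, and say $\Delta(t)>0$. By (2.1), $\Delta$ lies below the concave function $\sqrt{Gk(|A|-k)/|A|}$ of $k$ and touches it at $t$. So at $t$ it lies above its chord from $z-2r$ to $z+2r$. The term $\vartheta k$ cancels, and by condition 1 the counts are nearly proportional to lengths. Therefore
$$\lambda\sqrt r\ge V([z-2r,t])\ge\tfrac1{40}V([z-2r,z+2r])\ge\tfrac1{40}(\Lambda-\lambda)\sqrt r,$$
which is false for large $\Lambda$. If $\Delta(t)<0$, use $z+3r$ instead.

Now let $z-2r<a\le z_0$. Condition 2 gives $|V([a,t])|\le\lambda'\sqrt{k(t)}$, with $\lambda'$ depending only on $\lambda$ and $\beta$. Indeed, $k(t)$ is comparable to $t-a$ when $t-a$ is large, and is bounded otherwise. Hence
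$$|\Delta(t)|/\sqrt{k(t)}\le\lambda'+|\vartheta|\sqrt{k(t)}.$$
Choose $t'\in\{z+2r,z+3r\}$ so that $V([a,t'])$ has the sign of $\vartheta$. Then
$$|\Delta(t')|/\sqrt{k(t')}\ge(\Lambda-\lambda)/\sqrt{10}+|\vartheta|\sqrt{k(t')}.$$
Since $k(t')\ge k(t)$, the cut at $t'$ has larger gain when $\Lambda$ is large. □

Fix such constants, with $\Lambda\ge\lambda+1$. For a frame $W$ of large size $N$, Bernstein's inequality and approximation by a grid show that, with probability at least $1-1/N$,

$$\text{each label count, in each box of }Q\times W,\text{ is within }(\log N)^2(\sqrt E+1)\text{ of its mean }E.\tag{3.1}$$

**Lemma 3.3** *There is $c_0\in(0,1/4]$, depending only on $d,q,J$, with the following property. Let $0<\tau<1/2$ and $\varepsilon,c'>0$. Attach to each frame $W$ of large size $N$ an event, determined by the points in $Q\times W$, of probability at least $1-N^{-c'}$. If $N_*$ is large enough, then whp, whatever the candidate sets, the paths of all $u$ outside a set of volume $\varepsilon$ satisfy:*

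*(i) at each node of size above $N_*$, the frame's event and (3.1) hold;*

*(ii) the successor of a node of size $N>N_*$ has size at least $4^{-s}N^{1-\tau/2}$;*

*(iii) for every $N$, only $O(N^{1-c_0})$ nodes of size in $(N_*,N]$ are cut along idle variables.*

PROOF. Consider a frame $W$ of size $N$ and a number $\rho\in\{N^{-1/2},N^{-\tau/2}\}$. Divide each side of $W$ into $\lceil1/\rho\rceil$ equal intervals. By Lemma 3.1 and Markov's inequality, there is $c_1\in(0,1/2]$, independent of $\tau$, such that the following has probability $1-O(\rho^{c_1})$: all but a fraction $\rho^{c_1}$ of the midpoints are guarded on both sides, at scales between $\rho$ and $\sqrt\rho$ times the side length.

Call $W$ *regular* if this holds for both values of $\rho$, together with (3.1) and the attached event. For large $N$, irregularity has probability at most $N^{-c}$, for some $c\in(0,1/4]$.

*Cuts in a regular frame.* At most $4^s$ central nodes are maximal among those with frame $W$. Take an interval whose midpoint $z$ is guarded on both sides and lies at relative distance more than $4\sqrt\rho$ from the faces of these nodes. We claim that no node with frame $W$ has its threshold in this interval.

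Such a node would have one face, say the right one, far from $z$. So would its ancestors. In its first ancestor with frame $W$, the left face is to the left of $z_0$. By Lemma 3.2 it stays there, and by the same lemma the cut is impossible.

Thus the thresholds occupy a fraction $O(\rho^{c_1})$ of the intervals. Along one path, each cut in a given interval, apart from two, removes a data point of that slab. Taking $\rho=N^{-1/2}$ and using (3.1), we get $O(N^{1-c_0})$ idle cuts with frame $W$ on each path, where $c_0=c_1/2$. Summing over nested frames gives (iii) on paths whose frames are regular.

Call the passage to a child a *drop* if its newly cut idle side is shorter than $N^{-\tau/2}$ times the side of $W$. Without drops, (ii) holds. Taking $\rho=N^{-\tau/2}$, the points that drop from a regular frame fill a fraction $O(N^{-c_1\tau/2})$ of it. Distinct frames of equal size belong to disjoint nodes, so their total volume is at most $4^s$. Drops from regular frames therefore affect a volume $O(N_*^{-c_1\tau/2})$.

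*Most paths see only regular frames.* Define bad frames of size $N\ge N_*$ recursively. A frame $W$ is *bad* if it is irregular, or if, for some shape of size $N'\in[N_*,\sqrt N]$, the bad frames of that shape inside $W$ have total volume above $3\cdot2^sN'^{-c}\operatorname{vol}(W)$.

The frames of one shape fall into $2^s$ families of disjoint frames, within which badness is independent. By induction, $\mathbb P\{W\text{ is bad}\}\le2N^{-c}$. Indeed, by Hoeffding's inequality each of the $O(\log^sN)$ families exceeds its share with probability at most $e^{-2N^{1/4}}$.

Follow each path to its first drop or bad frame. The bad frames of size at least $n^{1/4}$ cover a volume $o(1)$ in expectation. If the path ends at a bad frame of size $N'<n^{1/4}$, then its first frame of size at most $N'^4$ has size at least $N'^2$ and is not bad. These first frames belong to disjoint nodes. So such paths fill a volume $O(N'^{-c}\log^sN')$. The possible sizes $N'\ge N_*$ form a geometric sequence, and the sum is small for large $N_*$. □

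## 4 A distribution that defeats the forest

We keep the cuts along $x_1$ and $x_2$ occupied with thin stripes while the idle cuts use up the sample. Stripes strong enough to be seen in a small cell are too few to occupy a large cell. We therefore use stripes at infinitely many levels. The way to the next level is hidden from finer levels, and is taken only when sampling noise shows that the cell has become small enough.

Fix $\varepsilon>0$. Choose $q$ so small that $7dq<1$ and $6q+\operatorname{pen}(7dq)\le\varepsilon$. Choose $J$ so large that the core fills a fraction $1-\varepsilon$ of $Q$. Let $\tau=c_0/100$.

**The stripes.** Put
$$N_k=2^{(1+\tau)^k},\quad \delta_k=N_k^{-\tau},\quad \theta_k=\delta_k^{1/4},\quad \gamma_k=N_k^{-1/2}\delta_k^{-5},\quad w_k=N_k^{-1}\delta_k^{-14},$$
$$S_k=(1-\theta_k)\gamma_k\sqrt{\delta_{k-1}-\delta_k}.$$
Note that $N_{k+1}=N_k/\delta_k$, $\gamma_k/\sqrt{w_k}=\delta_k^2$, and $\gamma_{k+1}/\gamma_k\le\delta_k^{0.48}$.

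Let $h_k(x)=x^{1/2+\delta_k^5}$ on $[1/2,1]$, extended linearly to $[0,1/2]$ with $h_k(0)=0$. Let $P_k$ have period $2$, with $P_k=-h_k$ on $[0,1]$ and $P_k(x)=x-2$ on $[1,2]$. Define
$$F_k(t)=\gamma_k\sqrt{w_k}\;P_k\big((t-\delta_k/2)/w_k\big)$$
on as many full periods as fit in $[\delta_k/2,2\delta_k]$, and let $F_k=0$ elsewhere. We call the maxima and minima of these periods *peaks* and *troughs*.

Let $R_k$ equal $1$ on $[\delta_k,1/2]$, vanish outside $(\delta_k/2,1)$, and be linear in between. For a large $k_0$, put
$$\Psi(x_1,x_2)=\sum_{k\ge k_0}\Big[F_k(x_1)R_{k+2}(x_2)+\tfrac12R_{k+2}(x_1)F_k(x_2)+S_kR_{k-1}(x_1)(R_k-R_{k-1})(x_2)\Big].$$
The mixed derivative of the $k$-th term is $O(\delta_k^{0.9})$, so $\|\partial_1\partial_2\Psi\|_\infty\to0$ as $k_0\to\infty$.

**The opening cuts.** Call a candidate set a *1-set* if it contains $x_1$ but not $x_2$, a *2-set* in the opposite case, and a *0-set* if it contains neither. All three kinds occur, because $v\le d-2$. Choose $t_1<t_2<t_3$ so that, with probability at least $1-\varepsilon$, a sequence of independent candidate sets has

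- a 1-set among its first $t_1$ terms,
- at least $t_1+3$ 2-sets among the terms in $(t_1,t_2]$, and
- at least $t_2+1$ 1-sets among the terms in $(t_2,t_3]$.

Let $f$ be a step function whose steps are $[-2,0)$, followed by $t_2$ equal parts of $(J,J+1]$ from right to left. Let $g$ have as steps $t_1$ equal parts of $[-2,-1)$ from left to right, followed by $[-1,0)$. Both vanish elsewhere.

For a regression function with a single jump, the population gain has its unique maximum at the jump and decreases at a linear rate on both sides. This persists under small bounded perturbations. So we may choose positive heights that decrease so fast that population cuts remove the steps one at a time, in the stated order.

We now flatten the first maximum for $f$ on its right. Let $p(t)$ be the integral over $[-2,t]$ of $f+\varphi$ minus its mean, and let $e(t)=\sqrt{(t+2)(J+1-t)}$. The population gain is proportional to $(p/e)^2$. Choose $\varphi$ supported on $[0,2\rho]$, constant on $[\rho,2\rho]$ and with integral zero, so that
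$$\frac{p(t)}{e(t)}=\frac{p(0)}{e(0)}\Big(1-t^{1/2+1/(2\tau)}\Big),\qquad0\le t\le\rho.\tag{4.1}$$
The maximum is still attained only at $0$. Since $\varphi$ is bounded uniformly in $\rho$, for small $\rho$ it does not affect the subsequent cuts of $f$.

**The labels.** Let $\psi$ equal $1$ on $[-2,-1)$, $J+2$ on $[-1,0)$, and $0$ elsewhere. Its mean over $[b,J+1]$ is $1$ for every $b\le-1$. Put
$$\bar\eta=q+f(x_1)+g(x_2)+\varphi(x_1)\psi(x_2)-\partial_1\partial_2\Psi .$$
After multiplying $f,g,\varphi$ by a small constant, we have $q/2\le\bar\eta\le2q$. On the core, $\bar\eta=q$.

Draw the lines on which $x_1$ or $x_2$ equals $1$ or an endpoint of a step. Partition the rest of $Q$ into rectangular tiles, such that a tile at distance $r$ from these lines has diameter at most $\min(\omega,r^{2/\tau})$. The constant $\omega$ is chosen last.

By a theorem of Gutmann, Kemperman, Reeds, and Shepp [12], any measurable function from a rectangle to $[0,1]$ has the same two marginals as some indicator function. Apply this to $\bar\eta$ on every tile, and let $\Gamma$ be the union of the resulting sets. Then $L^*=0$, and the assumption of Section 3 holds. Over any rectangle, the integrals of $\mathbb 1_\Gamma$ and $\bar\eta$ differ by at most the area of the tiles that contain its corners.

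**Events for the frames.** Attach to a frame of size $N$ the following event for the coordinate $x_1$, with scales in the original units.

- **(E1)** The point $0$ is right-guarded at a scale in $[N^{-\tau-\tau^2/3},N^{-\tau-\tau^2/4}]$.
- **(E2)** If $N_{k-1}\le N\le4^sN_k$, then among any $K_0$ consecutive troughs of $F_k$, one is left-guarded at a scale in $[10\theta_kw_k,\sqrt{\theta_k}\,w_k]$.

Different troughs are guarded independently, and there are at most $N$ of them. By Lemma 3.1, the event fails with probability at most $N^{-c'}$ if the constant $K_0$ is large. In the next three lemmas, all nodes are central and their frames satisfy (E1), (E2) and (3.1).

Write $\tilde O$ for bounds up to a fixed power of $\log N$, where $N$ is the size of the node. Let $\sigma(t)$ be the square root of the gain at threshold $t$, with the sign of $\Delta$. Let $\bar\sigma(t)$ be the same expression in the expected counts.

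**Lemma 4.1** *For every coordinate and threshold, $\sigma(t)=\bar\sigma(t)+\tilde O(1)$. For $x_1$ or $x_2$, let $z$ be at distance $\ell$ from the nearer face, with $N\ell\ge N^\tau$. If $|t-z|\le x\ell\le\ell/2$, then*
$$\sigma(t)-\sigma(z)=\bar\sigma(t)-\bar\sigma(z)\pm\frac{c\,V(I)}{\sqrt{N\ell}}+\tilde O\big(x+(N\ell)^{-1/2}\big).$$
*Here $I$ is the interval between $z$ and $t$, and the sign is that of $t-z$. The factor $c\asymp1$ and the parameter $\kappa\in[\beta,1-\beta]$ of $V$ do not depend on $t$.*

PROOF. Divide the two label counts of the smaller child by $N\ell$, and those of the node by $N$. Then $\sigma/\sqrt{N\ell}$ is a smooth function of these four quantities, with bounded first and second derivatives near their means. By (3.1), they deviate from their means by $\tilde O((N\ell)^{-1/2})$. This gives the first claim, unless $N\ell=\tilde O(1)$, in which case both $\sigma$ and $\bar\sigma$ are $\tilde O(1)$.

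For the second claim, expand to first order at $t$ and at $z$. Replacing the gradient at $t$ by that at $z$ costs $\tilde O(x)$. By (2.1), the derivative of $\sigma$ with respect to the left count of label $y$ is $\sqrt{|A|/(|B||B'|)}\,(y-\kappa)$, where $\kappa=(\bar Y_B+\bar Y_{B'})/2$. □

In particular, idle cuts have gain $\tilde O(1)$.

Consider a node with rectangle $[a,a']\times[b,J+1]$, where $|a'-J|\le(\log n)^C/n$. Say that it is in *state* $(k,k')$, for $k'\in\{k,k+1\}$, if
$$|a-\delta_k|\le\delta_k^{4/3},\qquad|b-\delta_{k'}|\le\delta_{k'}^{4/3},\qquad N_{k-1}<N\le N_{k+2}.$$
We call $k$ its *level*. Put $Z=\gamma_k\sqrt N\ge\delta_k^{-4}$, and call $a$ *sharp* if it is within $\tilde O(w_k/Z)$ of a peak of $F_k$. Sharpness is preserved when $N$ decreases.

**Lemma 4.2** *Let $k_0$ be large and $k\ge k_0+3$. In state $(k,k')$, the best cuts along $x_1$ and $x_2$ both beat all idle cuts, and they have the following effects.*

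*(i) If $k'=k$, an $x_2$-cut advances $b$ by at most $100w_k$. If $k'=k+1$, it moves $b$ to $\delta_k+O(\delta_k^2)$.*

*(ii) An $x_1$-cut is either a step, which advances $a$ by at most $100w_k$, or a jump to a sharp position $\delta_{k-1}+O(\delta_{k-1}^2)$ of level $k-1$. A jump requires $k'=k$.*

*(iii) Once $a$ is sharp, no jump occurs while $N>N_{k+1}$.*

*(iv) If $k'=k$ and $N\le N_k$, any $2K_0+2$ consecutive $x_1$-cuts include a jump.*

PROOF. We omit the index $k$, and $o(\cdot)$ refers to $k\to\infty$. Every face is within $N^{-\tau/2}$ of a line of the tiling. So the corner tiles, and any remnant of $f$ near $a'$, change expected counts by only $\tilde O(1)$. The integral of $-\partial_1\partial_2\Psi$ over $[a,t]\times[b,J+1]$ is $\Psi(t,b)-\Psi(a,b)$. Thus (2.1) and Lemma 4.1 give, with $c\asymp1$ independent of $t$,
$$\sigma(t)=c\sqrt N\left[\frac{\Psi(t,b)-\Psi(a,b)}{\sqrt{t-a}}+O\big(\|\Psi(\cdot,b)\|_\infty\sqrt{t-a}\big)\right]+\tilde O(1).\tag{4.2}$$
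The analogous formula holds for $x_2$. Call $|\sigma(t)|/(cZ)$ the *score* of the cut.

*The stripes.* If $a$ and $t$ have phases $x<x'$, in units of $w$, then $F_k$ contributes the score $|P(x')-P(x)|/\sqrt{x'-x}$. Over a length $\ell$, the function $P$ rises by at most $\min(\ell,1)$. By concavity of $h$, it falls by at most $h(\min(\ell,1))\le\sqrt\ell$. So this score is at most $1$.

A score $1-o(1)$ occurs in only two cases, modulo $2$. In a *descent*, $x=o(1)$ and $x'\in[\frac12-o(1),1+o(1)]$. In an *ascent*, $x=1+o(1)$ and $x'=2+o(1)$. From any phase, some $x'\le x+2$ scores at least $1/3$, while every $x'\ge x+100$ scores at most $1/10$.

*Proof of (ii).* If $k'=k$, the profile $\Psi(\cdot,b)$ contains the term $(1-O(\delta^{1/3}))S_kR_{k-1}$. Its score is largest at $\delta_{k-1}$, where it equals $1-\theta+o(\theta)$. If $k'=k+1$, this term is absent. The remaining contributions are:

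- ramps of height $O(S_{k+1})$, with score $O(\gamma_{k+1}/\gamma_k)$;
- stripe terms of index at least $k-2$ that vary only at distance at least $\delta$ from $a$, with score $O(N^{-1/3})$;
- the errors in (4.2), with score $O(\sqrt{\delta_{k-1}})+\tilde O(1/Z)$.

All are $o(\theta)$, and they are $\tilde O(1/Z)$ when $t-a\le100w$. So the cut is a step, or else $k'=k$ and it falls near $\delta_{k-1}$.

Near $\delta_{k-1}$, the score is, up to an error $O(\delta_{k-1})$, a function that decreases at a linear rate in $|t/\delta_{k-1}-1|$. Hence the cut is within $O(\delta_{k-1}^2)$ of $\delta_{k-1}$. Let $r$ be its distance to the nearest peak of $F_{k-1}$. Moving to that peak increases $\bar\sigma$ by at least a constant times $\sqrt{N/\delta_{k-1}}\,\delta_{k-1}^2r$. The other terms in Lemma 4.1 are $\tilde O(\sqrt{w_{k-1}/\delta_{k-1}})$. Optimality forces $r=\tilde O(w_{k-1}/(\gamma_{k-1}\sqrt N))$, so the new position is sharp.

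*Proof of (i).* In the profile $\Psi(a,\cdot)$, the terms with $S_j$, $j\le k$, vanish. If $k'=k$, everything except $F_k/2$ scores $o(1)$, so $b$ advances by at most $100w$.

If $k'=k+1$, measure scores in units of $\gamma_{k+1}$. The stripes score at most $1/2$. The part of the ramp of $R_{k+1}$ that is still ahead of $b$ scores $o(1)$. The term $-(1-o(1))S_{k+1}R_k$ scores $1-o(1)$ at $\delta_k$. As in (ii), the cut falls within $O(\delta_k^2)$ of $\delta_k$. In all cases the best gain is at least a positive power of $N$, so it beats the idle cuts.

*Proof of (iii).* The score of an ascent decreases at a linear rate on both sides of the peak. Hence every optimal ascent ends in a sharp position.

From a sharp position, phase $x'\in[1/10,100]$ scores $|P(x')|/\sqrt{x'}+\tilde O(1/Z)$. At $x'=1$ this beats the jump. Moreover, $1-|P(x')|/\sqrt{x'}$ is at least a constant times $\delta^5\min(|x'-1|,1)$. If $N>N_{k+1}$, then $Z\delta^5=\sqrt{N/N_k}\ge\delta^{-1/2}$, so the descent ends at phase $1+o(\theta)$. From there the ascent scores $1-o(\theta)$, which again beats the jump, and the cycle repeats.

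*Proof of (iv).* Suppose that there is no jump. Every cut then scores at least $1-\theta-o(\theta)$, so descents and ascents alternate. After at most two cuts, all descents start from sharp positions, and hence end at phases at most $1+\tilde O(1/Z)$.

An ascent from phase $x<1$ scores at most $\sqrt{h(x)}+o(\theta)\le x^{1/4}+o(\theta)$. So each of the next $K_0$ descents must end within $10\theta w$ of its trough. By (E2), one of these troughs, say $z$, is left-guarded at a scale $r=\chi w$ with $10\theta\le\chi\le\sqrt\theta$.

Let $x_0=\tilde O(1/Z)$ be the phase at which that descent starts. Near the trough, $|\bar\sigma|$ equals
$$cZ\,|P(x')-P(x_0)|/\sqrt{x'-x_0}+O(\delta).$$
The main term decreases for $x'>1$. For $x'<1$ its derivative is $\tilde O(1)$, because $Z\delta^5\le1$. Since $\sigma$ is negative here, Lemma 4.1 and the guard give, for every $t\in[z-r,z+r]$,
$$|\sigma(z-2r)|-|\sigma(t)|\ge c\sqrt\chi-\tilde O(\chi)>0.$$
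The descent therefore does not end in $[z-r,z+r]$, a contradiction. □

**Lemma 4.3** *Let $n=\sqrt{N_{k-1}N_k}$ with $k$ large. Suppose that the first $t_3$ candidate sets on a path have the three listed properties, and that the size stays above $n/\log n$ during these steps. Then within $t_3$ steps the path reaches state $(k-1,k)$ with $a$ sharp.*

PROOF. By Lemma 4.1, each cut that removes a step of $g$, or a step of $f$ other than the first, falls within $\tilde O(1/n)$ of the step's endpoint. At distance $x$ from the endpoint, the loss in $|\bar\sigma|$ has order $\sqrt N x$, against a fluctuation $\tilde O(\sqrt x+N^{-1/2})$.

At the first $x_1$-cut we have $b<-1$, so (4.1) applies. Negative thresholds are excluded beyond $\tilde O(1/n)$, as above. For $t>0$, the loss in $\bar\sigma$ has order $\sqrt t\,(Nt^{1/\tau})^{1/2}$. For $t\ge\delta_{k-1}/4$ this exceeds the fluctuation $\tilde O(\sqrt t)$. At the scale $r\ge2\delta_k$ given by (E1) it is $o(\sqrt r)$, so the threshold $2r$ beats all of $[-r,r]$. This cut therefore leaves $a\in[2\delta_k,\delta_{k-1}/4]$.

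Now $R_j(a)=1$ for $j\ge k$ and $R_j(a)=0$ for $j<k$. The contributions of $\Psi$ tend to zero with $k$, and do not disturb the removal of the steps. After $t_1+1$ cuts along $x_2$, we have $b=\tilde O(1/n)$.

From there, the term with $S_j$, $j>k$, has strength $S_j/\sqrt{\delta_j}$ in (4.2). The term $j=k+1$ dominates the other terms and the stripes by a power of $n$. So the next $x_2$-cut moves $b$ to $\delta_{k+1}+O(\delta_{k+1}^{3/2})$. The proof of Lemma 4.2(i) now applies: the next one moves $b$ to $\delta_k+O(\delta_k^2)$, and later ones advance it by at most $100w_k$. The face $b$ arrives there by time $t_2$, before the steps of $f$ run out.

Once they have run out, no stripe of $F_k$ lies ahead of $a$, and the term $S_kR_{k-1}$ dominates. The next $x_1$-cut is a jump, as in Lemma 4.2(ii). □

PROOF OF THEOREM 2.1(a). Let $n\to\infty$ along the sequence of Lemma 4.3, and put $N_*=N_{k_0+4}$. Draw $u$ uniformly. The candidate sets along its path are independent. Call the nodes of size in $(N_{j-1},N_j]$ *stage $j$*. Besides the conclusions of Lemma 3.3 and the hypotheses of Lemma 4.3, we require the following for each stage $j\ge k_0+5$.

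- The stage has $O(N_j^{1-c_0})$ nodes. Since 0-sets produce idle cuts, Lemma 3.3(iii) implies this except with exponentially small probability.
- The $j$ candidate sets from the start of the stage include a 2-set followed immediately by $2K_0+2$ 1-sets. This fails with probability $O(e^{-cj})$.
- During those $j$ steps the size falls by a factor of at most $4^j$. A node has at most $2^j$ descendants at depth $j$, so this fails with probability at most $2^{-j}$.

For large $k_0$, all requirements hold with probability at least $1-3\varepsilon-o(1)$. In each stage after the initial one, Lemma 3.3(ii) shows that the $j$ steps lie within the stage.

We claim that, after the opening cuts, the path is in one of the states for as long as its size exceeds $N_*$. We check the defining conditions by induction along the path.

Level $l$ is entered with $N\le N_{l+2}$, by Lemma 4.2(iii). Level $j$ is left before stage $j$ ends, by the required pattern and parts (i) and (iv) of that lemma. So $N>N_{l-1}$ at level $l$. Finally, each face arrives within $O(\delta_l^2)$ of $\delta_l$, and its steps there total
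$$O(w_lN_{l+2}^{1-c_0})\le\delta_l^2.$$
This proves the claim.

The path thus reaches a central node of size at most $N_*$. By Lemma 3.3(ii) and (3.1), that node contains $O(N_*^2)$ points. In any pruned tree, the part of the core that is labelled $1$ above $u$ is therefore a union of $O(N_*^2)$ disjoint rectangles. Its intersection with $\Gamma$ has area at most $q$ times its own area, plus $O(N_*^2\omega^2)$. Choose $\omega$ to make the last term at most $\varepsilon q$.

Whp, at most a fraction $3q$ of the labels are ones. Apply Lemma 2.2 with $T$ the root, and then Lemma 2.1. They show that in every pruned tree the region labelled $1$ has probability at most $6q+\operatorname{pen}(7dq)\le\varepsilon$. Adding the exceptional $u$ and the complement of the core, we obtain
$$\mathbb P\{Y=1,\text{ the tree votes }1\}\le C\varepsilon q+o(1),$$
with an absolute constant $C$. By Markov's inequality, the forest satisfies the same bound with $2C$. Since $\mathbb P\{Y=1\}\ge q/2$, its expected error is at least $(1-4C\varepsilon)\mathbb P\{Y=1\}-o(1)$.

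The expected error for a Poisson sample is a mixture of the expected errors for fixed sample sizes. The same lower bound therefore holds for their upper limit. Rename $\varepsilon$. □

## 5 Consistency when at most one variable is left out

We now assume $v\ge d-1$ and return to samples of size $n$. After an increasing transformation of each variable, $X$ has a density on $[0,1]^d$.

Fix $\varepsilon\in(0,1/2)$, and call a node *mixed* if $\bar Y_A\in[\varepsilon,1-\varepsilon]$. Let $T_m$ be the tree stopped at nodes that are not mixed or have at most $m$ points. Let $A_m(i)$ be its leaf containing $X_i$. Write $G(A)$ for the gain of the cut made at $A$.

We first show that $T_m$ is small. We then show that most paths meet many nodes of bounded gain. At such nodes, noise alone may cause a cut across the middle of a long side.

**Lemma 5.1** *For every $\zeta>0$, there is $m$ such that whp $|T_m|\le\zeta n$.*

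PROOF. At most $n/M$ nodes have two children with more than $M$ points each. So fix $M$, $\beta>0$ and a coordinate $j$. By symmetry, it suffices to show that, for large $m$, whp only $O(\beta n)$ mixed nodes with more than $m$ points are cut along $j$ with a left child of at most $M$ points. At such a node all $j$-cuts have gain at most $M$. Hence its first $k$ points in the $j$-th order satisfy
$$\Big|\sum(Y_i-\bar Y_A)\Big|\le\sqrt{Mk}\quad\text{for every }k.\tag{5.1}$$

*Step 1.* Call a sequence $(w_k,y_k)_{k\le\ell}$ in $\mathbb R^{d-1}\times\{0,1\}$ *slow* if there are a box $D$ and $\kappa\in[\varepsilon,1-\varepsilon]$ such that, for $\phi=(y-\kappa)\mathbb 1_D(w)$ and all $r\le\ell$,
$$\#\{k\le r:w_k\in D\}\ge\beta r,\qquad\Big|\sum_{k\le r}\phi(w_k,y_k)\Big|\le\sqrt{Mr}.$$
We claim that an i.i.d. sequence is slow with probability at most $\beta$ if $\ell$ is large, whatever its law.

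By (F1), outside an event of probability $o(1)$, only functions with $\mathbb E\phi^2-|\mathbb E\phi|\ge\beta\varepsilon^2/4$ can be involved. For a slow sequence, the sums of $\phi$ over $(r,2r]$ and $(2r,3r]$ differ by at most $6\sqrt{Mr}$. Tilt each term of the first block by the density $1+K(y-\mathbb Ey)/\sqrt r$. The mean difference becomes at least $K\sqrt r\,\beta\varepsilon^2/4$.

By (F1) and (F2), for large $K$ and $r$, the difference exceeds $6\sqrt{Mr}$ for all these $\phi$ with probability bounded below. The choices $r=3^i$ give independent trials, and the claim follows.

*Step 2.* Given a tree partition, call $X_i$ slow if the $\ell$ consecutive points of its cell that start at $X_i$, in the $j$-th order, exist and form a slow sequence once coordinate $j$ is deleted. We claim that for some $\zeta'>0$, whp every tree partition with at most $\zeta'n$ cells has at most $6\beta n$ slow points.

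Suppose first that the density of $(X,Y)$ does not depend on $x_j$ within each of $h$ slabs. Fix a code as in Lemma 2.1, and divide each cell into consecutive groups of $\ell'\ge\ell^2/\beta$ points. Incomplete groups and groups that meet two slabs contain at most $(h+1)\ell'\zeta'n$ points.

Permuting the $j$-th coordinates within groups leaves all groups unchanged. So, given the groups and all data other than the orders within them, the remaining groups have independent uniform orders. A fixed run of $\ell$ terms of such an order is within total variation $\ell^2/\ell'$ of an i.i.d. sequence. Counting the last $\ell$ points of each group as slow, the expected fraction of slow points is at most $3\beta$.

By Hoeffding's inequality, their number exceeds $4\beta n$ with probability at most $e^{-2\beta^2n/\ell'}$. There are at most $(44d/\zeta')^{\zeta'n}$ codes. For small $\zeta'$, this proves the claim with $5\beta n$.

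A general density can be approximated in $L^1$ by one of this kind. Couple the two samples so that whp they differ in at most $\beta n/(2\ell)$ points. Each replacement changes the number of slow points by at most $2\ell$.

*Step 3.* The nodes with more than $m$ points form at most $2n/m$ unbranched paths. For each path, let $E$ be the part of its top node that lies to the left of its bottom node in coordinate $j$. The sets $E$ are cells of one tree partition with $O(n/m)$ cells: replace each path by at most $2d$ cuts, the first of which removes $E$.

For each node $A$ to be counted, other than a bottom node, mark its leftmost point. The marked points are distinct and lie in $E$. The node $A$ contains all marked points of $E$ to the right of its own.

Discard a marked point if it is among the last $\ell$ points of $E$, or if it starts a run of points of $E$ in which the marked fraction is below $\beta$. Covering points of the second kind from left to right by disjoint such runs shows that there are at most $\beta|E|$ of them. By (5.1), every remaining marked point is slow, with $D$ the cross-section of $A$. Step 2 completes the proof. □

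Fix a nonempty set $S$ of coordinates, and write $X_i=(V_i,W_i)$, with $V_i$ the coordinates in $S$. Let $\nu_z$ be the conditional law of $(W_i,Y_i)$ given $V_i=z$. For a set $E$ of indices, put
$$\operatorname{disc}(E)=\sup_{\text{boxes }D,\ y}\Big|\sum_{i\in E}\big(\mathbb 1_{\{W_i\in D,\,Y_i=y\}}-\nu_{V_i}(D\times\{y\})\big)\Big|.$$

A *shell* is the set of indices with $V_i$ in a difference of two boxes. A *hierarchy* is a finite rooted tree in which each vertex carries a nonempty shell $R$ and a weight $w\ge|R|$. The root carries all indices and weight $n$. The children of a vertex carry disjoint subsets of its shell, and weights $w$, $w/2$ or $w/4$.

**Lemma 5.2** *There is $C_0$, depending only on $d$, such that whp every hierarchy with $k\ge\sqrt n$ vertices satisfies*
$$\sum_{\rm leaves}\operatorname{disc}(R)/\sqrt w\le C_0k.$$

PROOF. Condition on the $V_i$. Working down from the root, we enclose each shell in a set $R^+$ with $|R^+|\le2w$. The parent's enclosing set has at most $8w$ elements. Divide it, in each coordinate, into $32d$ consecutive groups of nearly equal sizes. Round the outer box of $R$ outward, and the inner box inward, to whole groups. This adds at most $4d\cdot8w/(32d)=w$ elements and involves a bounded number of choices. Hence there are at most $C^k$ systems of weights and enclosing sets with $k$ vertices.

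For one system, let $F$ be the largest value of the sum over disjoint shells $R\subset R^+$ with $|R|\le w$. By (F1), $\mathbb EF=O(k)$. Also, $F$ is a supremum of sums of independent terms, and by disjointness the squared ranges of the terms of each sum add up to at most $k$. Under this condition, the functional Hoeffding inequality [18, Theorem 3.26] states that $\mathbb P\{F>\mathbb EF+t\}\le e^{-t^2/(4k)}$. Take $t$ a large multiple of $k$, and sum over all systems. □

**Lemma 5.3** *Given $\gamma,\zeta>0$, there is $\lambda$ such that for every $M\ge2$ there are $N>M$ and $\gamma'>0$ with the following property. Consider the indices $i$ such that $A_M(i)$ is mixed and, in each coordinate, either $A_M(i)$ has side at least $\gamma$ or $A_N(i)$ has side less than $\gamma'$. Whp, all but $\zeta n$ of them lie in a node $A$ with $M<|A|\le N$ and $G(A)\le\lambda$.*

The point is that $\lambda$ does not depend on $M$.

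PROOF. Let $S$ be the set of coordinates with short sides. In the other coordinates, $A_M(i)$ contains a point $z$ of the grid of mesh $\gamma/2$. The number of pairs $(S,z)$ depends only on $d$ and $\gamma$. So it suffices to fix one pair and to bound the number of failing indices by $O(\zeta n)$. If $S$ is empty, only one leaf is involved, so assume that it is not.

Consider the nodes of $T_M$ that meet the slice $\{W=z\}$. Associate with each its *shadow*, the set of all indices whose $V_i$ lies in the node's projection. Cuts outside $S$ do not change the shadow, and cuts in $S$ divide it. The shadows thus form a binary tree, which we extend to singletons by arbitrary cuts.

*Runs.* Decompose this tree into heavy paths, each of which always follows a larger child. The *pieces* of a heavy path are the children that leave it, in order, followed by its final singleton. A *run* is a union of consecutive pieces. Every run is a shell.

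A run of size at most $w$, where $w\ge2$, can be divided into at most five runs of size at most $w/2$. To do so, separate its median piece from the pieces before and after. If that piece is too large, repeat on its own heavy path. We apply this successively to the runs that are too large. For each $m\ge2$ we obtain a hierarchy $\mathcal H_m$ with at most $32n/m$ vertices, whose leaves partition the indices into at most $16n/m$ runs with weight in $(m/2,m]$.

*Exceptional indices.* Let $K=\lceil1/\zeta\rceil$. Whp, after discarding $O(\zeta n)$ indices, each failing index $i$ has the following four properties.

(a) *Every box $D\ni W_i$ with sides at least $\gamma$ has $\nu_{V_i}(D\times\{0,1\})\ge c$.* Such a box contains a cube of side $\gamma/2$ with corner $W_i$. By Lebesgue's differentiation theorem, these cubes have positive conditional mass almost surely. Choose $c>0$ small.

(b) *Every shadow $C\ni i$ with $|C|>M$ has $\operatorname{disc}(C)\le t|C|/\sqrt M$.* A leaf of $\mathcal H_M$ meets at most one maximal violating shadow, and the intersection is a run. By Lemma 5.2, the discrepancies of these maximal shadows add up to $O(n/\sqrt M)$. Their sizes therefore add up to $O(n/t)$. Take $t=1/\zeta$.

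(c) *$|A_N(i)|>KM$.* Choose $N\ge KM$ by Lemma 5.1 so that $KM|T_N|\le\zeta n$.

(d) *The shadow of $A_N(i)$ has at most $N'=KN$ elements $k$, and each $\nu_{V_k}$ is within total variation $1/N'$ of $\nu_{V_i}$.* By Lusin's theorem, $z\mapsto\nu_z$ is uniformly continuous on a compact set of probability at least $1-1/N'$. This determines $\gamma'$. The shadows of the leaves of $T_N$ are disjoint. So whp at most $3n/N'$ of them are too large or have a point outside the compact set. Each accounts for at most $N$ failing indices.

Call the remaining failing indices *loud*. Let $A$ be a node containing a loud index $i$, with $M<|A|\le N$, that is cut in $S$. Let $C$ be its shadow, $B$ the smaller child of $C$, and $D$ its box in the other coordinates.

For $E\subset C$, let $\bar Y(E)$ be the mean label of the indices of $E$ that belong to $A$. By (a) and (d), $\bar Y(E)$ is within $3(\operatorname{disc}(E)+1)/(c|E|)$ of the mean label of $\nu_{V_i}$ on $D$. Apply this to $B$ and to $C\setminus B$, and use (b). If $|B|\le KM$, we get
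$$\sqrt\lambda<\sqrt{G(A)}\le\frac6c\Big(\frac{\operatorname{disc}(B)}{\sqrt{|B|}}+1+t\sqrt K\Big).$$
Thus $\operatorname{disc}(B)\ge\Lambda\sqrt{|B|}$, where $\Lambda$ is as large as we wish for large $\lambda$, independently of $M$.

*Counting loud indices.* Let $R$ be a leaf of $\mathcal H_{KM}$. By (c), its pieces that are cut from nodes with more than $N$ points contain no loud index. Its pieces that come from the arbitrary extension contain at most $M$ in all. Let $R'$ be the run of the other pieces, up to the last one that contains a loud index. Every piece of $R'$ satisfies the lower bound just proved.

If $|R'|\ge M$, attach $R'$ below $R$, using at most $1+\log_2K$ vertices to reduce the weight below $2|R'|$. Then proceed recursively. If a run has a piece with at least a third of its elements, make that piece its only child and call it a *witness*. Otherwise divide the run into two runs, each with at least a third of its elements. Give each new set the smallest admissible weight of the form $n2^{-l}$.

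If there are $P$ witnesses in all, Lemma 5.2 gives
$$\Lambda P/\sqrt2\le C_0\big(32n/(KM)+(4+\log_2K)P\big).$$
For large $\Lambda$, this yields $KMP\le\zeta n$. Every $R'$ with $|R'|\ge M$ has a witness. So the number of loud indices is at most $KMP+2M\cdot16n/(KM)=O(\zeta n)$. □

**Lemma 5.4** *For all $m$ and $\gamma_0>0$, the probability that $A_m(1)$ is mixed and has two sides of length at least $\gamma_0$ tends to zero.*

PROOF. Suppose that it exceeds $40\zeta$ along a subsequence. We may assume that $\mathbb P\{\text{side }j\text{ of }A_M(1)\ge\gamma\}$ converges along it for all $j$, all $M$ and all rational $\gamma>0$. The limits are monotone in $M$ and $\gamma$. Choose $M_0\ge m$ and $\gamma\le\gamma_0$ so that they are within $\zeta/d$ of their suprema. Take $\lambda$ from Lemma 5.3.

Divide $[0,1]$ into $h$ equal intervals. Call a data point *$j$-free* if, given its label, its other coordinates, and the interval containing its $j$-th coordinate, it lies in the left half of that interval with probability in $[1/4,3/4]$. By Lebesgue's differentiation theorem, for large $h$ a point is free for all $j$ with probability at least $1-\zeta$. Choose $h$ also so large that sets of volume at most $2d/(h\gamma)$ have probability at most $\zeta$.

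Take a large $M_1\ge M_0$ and a large integer $r$. Use Lemma 5.3 to define windows $(M_l,N_l]$, $l\le r$, with $M_{l+1}=4hN_l$. Let $\gamma'\le\gamma$ be a rational that serves for all of them. By the choice of $M_0$ and $\gamma$, the following event $\mathcal E$ eventually has probability at least $38\zeta$: the leaf $A_{M_1}(1)$ has two sides at least $\gamma$, and index $1$ satisfies the conditions of Lemma 5.3 in every window.

In one window, consider the maximal internal nodes of $T_{M_l}$ with $|A|\le N_l$ and $G(A)\le\lambda$. They are disjoint. Their parts within $1/h$ of an end of a side of length at least $\gamma$ have total volume at most $2d/(h\gamma)$. By Lemmas 2.1 and 5.1, these parts contain at most $2\zeta n$ data points whp, if $M_1$ is large. At most $2\zeta n$ further points fail to be free. So the nodes in which these two kinds of points form a majority contain at most $8\zeta n$ points.

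Let $A$ be any other such node with two sides at least $\gamma$. Because $v\ge d-1$, one of these sides belongs to a candidate variable $j$. Some grid interval $I$ inside that side contains at least $|A|/(2h)$ $j$-free points of $A$. Call $A$ *$(j,I)$-exposed*.

In each window, the probability that $\mathcal E$ occurs and $X_1$ lies in no exposed node is at most $9\zeta+o(1)$. By Markov's inequality, $X_1$ lies in exposed nodes from at least $r/2$ windows with probability at least $19\zeta$. At least $r'=\lceil r/(2dh)\rceil$ of these nodes then share one pair $(j,I)$.

Fix $(j,I)$. Let $\mathcal F$ contain all candidate sets and all data, except the positions within $I$ of the $j$-th coordinates that fall in $I$. Grow a *restricted tree*, in which $j$-cuts separating two such points are forbidden. Its nodes, as sets of indices, and their gains are $\mathcal F$-measurable. Every true node whose $j$-side contains $I$ is a node of the restricted tree. At its proper ancestors, the two trees make the same cuts.

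On the restricted path of $X_1$, consider chains of $r'$ mixed nodes with more than $M_1$ points, each at least $4h$ times as large as the one below it. Require each node to have restricted gain at most $\lambda$, to have $j$ as a candidate, and to have a fraction $1/(2h)$ of its points $j$-free and in $I$. If such chains exist, choose $\mathcal F$-measurably one whose lowest node is as high as possible.

If $X_1$ lies in $r'$ $(j,I)$-exposed nodes from different windows, then the upper $r'-1$ nodes of the chosen chain are proper ancestors of the lowest exposed node. They are therefore true nodes with $G(A)\le\lambda$. For each of them, the cut at the midpoint of $I$ has $|\Delta|\le\sqrt{\lambda|A|}$.

Given $\mathcal F$, reveal the concealed coordinates from the lowest node upward. Each new node $A$ adds at least $|A|/(4h)$ free points. So its $\Delta$ is conditionally a constant plus a sum of independent terms bounded by one, with variance at least $3\varepsilon^2|A|/(64h)$. By the Berry–Esseen theorem, for large $M_1$, the inequality $|\Delta|\le\sqrt{\lambda|A|}$ has conditional probability at most $1-p$. Here $p>0$ depends only on $\lambda,h,\varepsilon$.

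We conclude that $19\zeta\le dh(1-p)^{r'-1}$, which is false for large $r$. □

PROOF OF THEOREM 2.1(b). Choose a classifier $g$ that is constant on the cells of a grid of mesh $1/h$ and has $L(g)\le L^*+\varepsilon$. Choose $\gamma$ so that $X$ is within $\gamma$ of a grid hyperplane with probability at most $\varepsilon$. Let $r\ge h^2/\varepsilon^2$. By Lemma 5.1, there are $1=m_0<m_1<\dots<m_r$ such that whp $m_{l-1}|T_{m_l}|\le\varepsilon n$ for all $l$.

Let $G^*(A)$ be the best gain at $A$ over all variables. The gains of all cuts made add up to at most $n/4$, and the best variable is a candidate with probability at least $1/2$. Hence $\mathbb E\sum_AG^*(A)\le n/2$. For some $l$, which may depend on $n$, the nodes with $m_{l-1}<|A|\le m_l$ contribute at most $n/r$ to this expectation. Put $T=T_{m_l}$.

The leaves of $T$ that are not mixed make at most $\varepsilon n$ errors. Those with at most $m_{l-1}$ points contain at most $\varepsilon n$ points whp. By Lemma 5.4, the mixed leaves with two sides at least $\gamma$ contain $o(n)$ points on average. The leaves whose points are all within $\gamma$ of a grid hyperplane contain at most $\varepsilon n$ points on average.

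On every other leaf $A$, the classifier $g$ depends on one variable and has at most $h$ pieces. By (2.1), the sum of $Y_i-\bar Y_A$ over each piece is at most $\sqrt{|A|G^*(A)}$ in absolute value. The majority vote in $A$ therefore makes at most $h\sqrt{|A|G^*(A)}$ more errors than $g$. By the Cauchy–Schwarz inequality, the expected total excess is at most $hn/\sqrt r\le\varepsilon n$. Thus
$$\mathbb E\widehat L(T)\le L^*+5\varepsilon+o(1),\qquad|T|\le\varepsilon n\ \text{ whp}.$$

By Lemma 2.1, the penalized tree satisfies $\limsup\mathbb EL\le L^*+5\varepsilon+\operatorname{pen}(\varepsilon)$. Since $\varepsilon$ is arbitrary, it is consistent.

If $L^*=0$, Lemma 2.2 shows that the full tree has $o(n)$ leaves in probability. Its empirical error is zero, so it is consistent by Lemma 2.1.

Finally, voting and averaging preserve the consistency of a randomized classifier [3, Proposition 2.1]. □

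**Remark.** The theorem concerns the Gini criterion used in Breiman's implementation, whereas [3] describes cuts that minimize the number of errors. We make no claim for that criterion, or for resampling with replacement. The use of a flat maximum in (4.1) to read off the sample size was suggested by the cube-root behavior of split points [2, 6]. □
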